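# On the Value of a Buffer for AoI: Sharp Comparison of the GI/GI/1/1 and GI/GI/1/2* Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-preemptive server may discard every status update that finds it busy (GI/GI/1/1), or store the latest one (GI/GI/1/2*). Neither choice always gives the smaller Age of Information (AoI). We determine how far apart the two can be. Let $\Delta_1$ and $\Delta_2$ be the AoI without and with the buffer, under the same independent i.i.d. sequences of inter-arrival and service times, assumed positive with finite means. We prove that the long-run violation probabilities satisfy, for every age limit $d$,

$$\mathbb P(\Delta_1>2d)\le \mathbb P(\Delta_2>d)\le 2\,\mathbb P(\Delta_1>2d/3).$$

In each inequality, neither the scaling of the age limit nor the multiplier of the probability can be improved, even at the expense of the other. The expected ages are within a factor $2$ of each other, and this is sharp in both directions. The largest factor by which the buffer can reduce the expected AoI falls to $7-4\sqrt2$ for equally spaced arrivals. It rises to $4$ for arbitrary arrivals independent of the service times.

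## I. Introduction

The AoI at a receiver is the time since the generation of the newest update that it holds. If transmissions cannot be interrupted, a basic design decision is whether to store an update that arrives while the server is busy. Storing it avoids waiting for the next arrival. It also commits the server to an older packet, whose service may delay a fresher one.

Champati, Al-Zubaidy and Gross [1] studied the AoI violation probability of the two resulting systems, GI/GI/1/1 and GI/GI/1/2*. Their Remark 2 points out that the two are hard to compare, because one idles more and the other makes packets wait. The buffered system does better in their numerical examples. However, the formulas of [2] show that, even for Poisson arrivals and exponential service, either system can have the smaller expected AoI. We therefore ask: *how much can the buffer help, and how much can it hurt?*

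Existing results mainly evaluate each system separately. For GI/GI/1/1, the distribution of AoI was obtained in [4] and its expectation in [6]. For the buffered system, transforms are available when the arrivals are Poisson or the service is exponential [3], [5], and phase-type models are treated in [7]. The work closest to ours is [5], which compares the two systems under Poisson arrivals. More recently, [8] characterized the AoI and the best capacity of slotted first-come-first-served queues without replacement, for given input distributions. For new-better-than-used service times, [9] showed that non-preemptively serving the newest packet is within an additive constant of the optimal average AoI. To our knowledge, no sharp comparison valid for all inter-arrival and service distributions has been given, even for the expectation.

Our main contributions are the following.

- For renewal arrivals, we show that the AoI without the buffer is stochastically smaller than twice the AoI with it (Theorem 1).
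- Conversely, for renewal arrivals, we show that $\mathbb P(\Delta_2>3d/2)\le2\mathbb P(\Delta_1>d)$, and that $\mathbb E[\varphi(\Delta_2)]\le\mathbb E[\varphi(2\Delta_1)]$ for every nondecreasing convex $\varphi$ (Theorems 2 and 3).
- We identify all constants for which the two comparisons of violation probabilities hold, and show that the factor $2$ for expectations is sharp both ways (Theorem 4).
- We find the largest possible gain in expected AoI for equally spaced arrivals and for arbitrary arrivals independent of the service times (Theorems 5 and 6).

Section II introduces the notation and Section III gives general results. Sections IV and V bound the gain and the loss due to the buffer, and Section VI proves tightness. Section VII treats other arrival processes, and Section VIII concludes.

## II. Notation and Definitions

Packets arrive at times $0,Z_1,Z_1+Z_2,\dots$ to an initially empty system. The $k$th packet to enter service, called packet $k$, has service time $X_k$. Except in Theorem 6, the *gaps* $Z_j$ and the service times $X_k$ form independent i.i.d. sequences of positive random variables with finite means. We write $Z$ and $X$ for independent generic copies, and $\lambda=1/\mathbb E[Z]$.

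System 1 is GI/GI/1/1, which discards a packet that finds the server busy. System 2 is GI/GI/1/2*, which stores that packet in place of any waiting one. Service is non-preemptive. In both systems, a packet arriving exactly at a departure instant is served at once.

For the AoI process $\Delta_i(t)$ of System $i$, the violation probability is

$$\mathbb P(\Delta_i>d)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(\Delta_i(t)>d)\,dt .$$

This equals the steady-state probability of [1] whenever the latter exists, and it requires no stationarity assumption. Expectations of functions of $\Delta_i$ refer to this tail function. Unless another limit is specified, $o(1)$ refers to $T\to\infty$. We write $x^+=\max(x,0)$, and $|\cdot|$ for Lebesgue measure.

Let $A(t)$ be the time from $t$ to the first arrival at or after $t$. For $y>0$, let $D_y=\{t:A(t)\le y\}$. A gap of length $z$ contributes $\min(z,y)$ to $D_y$. Hence the long-run fraction of time outside $D_y$ is

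$$q(y)=1-\lambda\,\mathbb E[\min(Z,y)]<1 .$$

We set $q(y)=1$ for $y\le0$. For an arrival instant $u$ and $x>0$, define

$$Y(u,x)=x+A(u+x),\qquad \Lambda_y(u,x)=\big|D_y\cap(u,u+Y(u,x)]\big| .$$

We abbreviate $Y=Y(0,X)$ and $\Lambda_y=\Lambda_y(0,X)$. The service starts of System 1 form a renewal process with increments distributed as $Y$. Its rate is $\nu_1=1/\mathbb E[Y]$.

The symbols in Table I always refer to System 2.

**Table I: Symbols for System 2**

| Symbol | Meaning |
|---|---|
| $s_k$ | Start of service of packet $k$ |
| $a_k$ | Arrival time of packet $k$, which is the last arrival at or before $s_k$ |
| $n_k$ | First arrival strictly after $s_k$, with $n_0=0$ |
| $W_k=s_k-a_k$ | Waiting time of packet $k$ |
| $O_k=n_k-s_k$ | Time from $s_k$ to the next arrival |
| $R_k=(X_k-O_k)^+$ | Residual service time found by that arrival |

We have $s_1=0$ and

$$s_{k+1}=\max(s_k+X_k,n_k)=n_k+R_k,\qquad n_{k-1}\le a_k\le s_k<n_k. \tag{1}$$

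Put $Y_k=Y(n_k,X_k)$. Since $R_k<X_k$ and $n_{k+1}>n_{k-1}+X_k$, it follows that

$$W_{k+1}\le R_k<n_{k+1}-n_k\le Y_k,\qquad Y(n_{k-1},X_k)\le n_{k+1}-n_{k-1}. \tag{2}$$

## III. General Results

### A. AoI: Fundamental Relations

We view the AoI forward in time, as is also done in [8]. Let $V_i(t)$ be the time from $t$ until System $i$ first starts serving a packet that arrived at or after $t$. Then $V_i(t)\ge A(t)$, and

$$V_2(t)=s_{k+1}-t\qquad\text{for }t\in(a_k,a_{k+1}]. \tag{3}$$

Suppressing the dependence on $T$, define

$$v_i(y)=\frac1T\int_0^T\mathbb P(V_i(t)>y)\,dt .$$

Note that $v_i(y)=1$ for $y\le0$.

**Lemma 1.** *For $i=1,2$ and $d\ge0$, $\ \mathbb P(\Delta_i>d)=\limsup_{T\to\infty}\mathbb E[v_i(d-X)]$.*

*Proof.* We have $\Delta_i(t+d)>d$ exactly when the packet defining $V_i(t)$ has not departed by $t+d$. The event that this is the $k$th packet served, and the start of the $k$th service, depend only on the arrivals and $X_1,\dots,X_{k-1}$. Its service time is therefore independent of $V_i(t)$, and
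$$\mathbb P(\Delta_i(t+d)>d)=\mathbb P(V_i(t)+X>d).$$
Average over $t$. ∎

Since $0\le v_i\le1$, an inequality that holds up to $o(1)$ for each fixed argument can be averaged over $X$ by bounded convergence. We do this without further comment.

**Lemma 2.** *For $y>0$, we have $\nu_1\mathbb E[\Lambda_y]=1-q(y)$ and*

$$\lim_{T\to\infty}v_1(y)=1-\nu_1\mathbb E[\min(Y,y)]=q(y)+\nu_1\mathbb E[(\Lambda_y-y)^+]. \tag{4}$$

*Proof.* Given $X$, the number $N$ of gaps in $(0,Y]$ is a stopping time. Its mean is finite because the renewal function grows at most linearly and $\mathbb E[X]<\infty$. Wald's identity gives $\mathbb E[Y]=\mathbb E[N]/\lambda$ and $\mathbb E[\Lambda_y]=\mathbb E[N]\,\mathbb E[\min(Z,y)]$, which proves the first claim.

The first equality in (4) is the renewal reward theorem. The last $\min(Y,y)$ time units of $(0,Y]$ lie in $D_y$, so

$$\Lambda_y-\min(Y,y)=|D_y\cap(0,Y-y)|=(\Lambda_y-y)^+. \tag{5}$$

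This gives the second equality. ∎

For System 1, these lemmas recover the decomposition in [4] and the formula $\mathbb E[\Delta_1]=\mathbb E[X]+\mathbb E[Y^2]/(2\mathbb E[Y])$ in [6].

### B. Averages over the Services of System 2

Let $K=\max\{k:s_k\le T\}$, and write

$$\langle\xi_k\rangle=\frac1T\,\mathbb E\Big[\sum_{k=1}^K\xi_k\Big],\qquad \nu_2=\langle1\rangle .$$

Call an arrival instant $u\ge n_{k-1}$ *admissible for $k$* if its index is a stopping time of the filtration $\sigma(X_1,\dots,X_{k-1},Z_1,\dots,Z_j)$, $j\ge0$. The *history at $u$* is the corresponding stopped $\sigma$-field. By induction from (1), both $n_{k-1}$ and $n_k$ are admissible for $k$, and $s_k$ is determined by the history at $n_{k-1}$.

If $u_k$ is admissible for $k$, then $X_k$ and the gaps after $u_k$ are independent of the history at $u_k$ and have their original joint law. We call this the *restart property*. It implies that, for events $E_k$ in that history and $f\ge0$,

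$$\big\langle \mathbf 1\{E_k\}\,f\big(Y(u_k,X_k),\Lambda_y(u_k,X_k)\big)\big\rangle=\langle\mathbf 1\{E_k\}\rangle\,\mathbb E[f(Y,\Lambda_y)]. \tag{6}$$

**Lemma 3.** *Each of $a_{K+1},s_{K+1},n_K,n_{K+1}$ is at expected distance $o(T)$ from $T$. Moreover,*

$$\nu_1-o(1)\le\nu_2\le2\nu_1+o(1).$$

*Proof.* Since $s_k\ge X_1+\dots+X_{k-1}$, we have $\mathbb E[K]=O(T)$. Let $M=\max(n_1,Y_1,\dots,Y_K)$. By (6), for every $c>0$,

$$\mathbb E[M]\le\mathbb E[Z]+c+\mathbb E[K]\,\mathbb E[(Y-c)^+].$$

Hence $\mathbb E[M]=o(T)$. The four instants and $T$ all lie in $[n_{K-1},n_{K+1}]$, whose length is at most $2M$ by (2). This proves the first claim. Next, (2), (6) and telescoping give

$$1+o(1)=\langle n_{k+1}-n_k\rangle\le\nu_2\,\mathbb E[Y]\le\langle n_{k+1}-n_{k-1}\rangle=2+o(1).\qquad∎$$

The lower bound on $\nu_2$ is an instance of the classical monotonicity of throughput in the waiting room [10]. The first claim lets us replace $[0,T]$ by the union over $k\le K$ of the intervals $(a_k,a_{k+1}]$, $(s_k,s_{k+1}]$ or $(n_k,n_{k+1}]$, at a cost of $o(1)$ in any time fraction.

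## IV. How Much the Buffer Can Help

Fix $y>0$. Call an instant $t$ *timely* if $V_2(t)\le y$, and *lost* if $A(t)\le y<V_2(t)$. These two kinds of instants partition $D_y$. We show that System 2 cannot produce much timely time without also producing lost time.

Call service $k$ *marked* if $\min(W_k,O_k)\le y$, that is, if some arrival lies within $y$ of $s_k$. Service 1 is marked.

**Lemma 4.** *Let $k$ be marked, and let $j>k$ be the next marked index, with $n_j=\infty$ if there is none. The timely instants in $(n_k,n_j]$ have measure at most $\min(Y_k,2y)$.*

*Proof.* Every such instant $t$ lies in some $(a_{i-1},a_i]$ with $k<i\le j+1$. We apply (3).

- If $i<j$, then $V_2(t)\ge W_i>y$, which is impossible for a timely instant.
- If $i=j$, then $t\in[s_j-y,s_j]$.
- If $i=j+1$, then $V_2(t)\ge n_j-t$, so $t\in[n_j-y,n_j]$.

The measure is therefore at most $2y$. If $j=k+1$, it is also at most $n_{k+1}-n_k\le Y_k$. Otherwise service $k+1$ is unmarked, and
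$$Y_k\ge n_{k+1}-n_k\ge W_{k+1}+O_{k+1}>2y.\qquad∎$$

To bound the lost time we must describe the arrivals during service $k$. Seen from $s_k$, they have an unknown bias. We avoid this by restarting the arrival process at

$$u_k=\text{the first arrival at or after }\max(n_{k-1},\,s_k-y).$$

This instant is admissible for $k$, because $s_k$ is already determined at $n_{k-1}$. If $W_k\le y$ then $u_k\le a_k$, and otherwise $u_k=n_k$. Thus $k$ is marked exactly when $u_k\le s_k+y$, and this event belongs to the history at $u_k$.

**Lemma 5.** *If $k$ is marked, the lost instants in $(s_k,s_{k+1})$ have measure at least $(\Lambda_y(u_k,X_k)-2y)^+$.*

*Proof.* Write $s=s_k$, $u=u_k$, $x=X_k$ and $e=u+Y(u,x)$, so that $|s-u|\le y$. Every point of $D_y\cap(s,s+x-y)$ is lost.

First,
$$|D_y\cap(s,e]|\ge\Lambda_y(u,x)-(s-u).$$
This is immediate if $s\ge u$. If $s<u$, it holds because $(s,u]\subset D_y$.

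Second, there is no arrival in $[u+x,e)$, so $|D_y\cap[u+x,e]|\le y$. The interval $[s+x-y,u+x]$ has length $y-(s-u)$. Hence
$$|D_y\cap[s+x-y,e]|\le2y-(s-u).$$

Subtracting the second bound from the first proves the lemma. ∎

**Theorem 1.** *For every $d\ge0$,*

$$\mathbb P(\Delta_1>2d)\le\mathbb P(\Delta_2>d).$$

*Proof.* Let $F=1-v_2(y)$ and $L$ be the expected fractions of timely and lost time in $[0,T]$. Then $F+L=1-q(y)+o(1)$. Put

$$\nu_m=\langle\mathbf 1\{k\text{ marked}\}\rangle,\qquad g=\mathbb E[\min(Y,2y)]>0,\qquad \ell=\mathbb E[(\Lambda_y-2y)^+].$$

Apply (6) at $n_k$ in Lemma 4, and at $u_k$ in Lemma 5. This gives

$$F\le\nu_mg+o(1),\qquad L\ge\nu_m\ell-o(1).$$

Eliminating $\nu_m$, we obtain $L\ge F\ell/g-o(1)$. Since $Y\ge\Lambda_y$, Lemma 2 gives $g+\ell\ge\mathbb E[\Lambda_y]=(1-q(y))/\nu_1$. Therefore

$$1-q(y)\ \ge\ F\,\frac{g+\ell}{g}-o(1)\ \ge\ F\,\frac{1-q(y)}{\nu_1g}-o(1).$$

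As $q(y)<1$, it follows that $F\le\nu_1g+o(1)$. By (4), this says that

$$v_1(2y)\le v_2(y)+o(1),$$

which is also true for $y\le0$. Thus $v_1(2d-x)\le v_1(2(d-x))\le v_2(d-x)+o(1)$ for every $x>0$. The result follows from Lemma 1. ∎

## V. How Much the Buffer Can Hurt

### A. Bound for the Violation Probability

We first bound both systems by averages over the services of System 2.

**Lemma 6.** *For $y,h>0$, let*

$$\alpha_k=\big(\min\{R_k,\ X_k-y\}\big)^+,\qquad \beta_k=\big(\min\{R_k-h,\ X_k+W_k-y-h\}\big)^+.$$

*Then*

$$2v_1(y)\ge q(y)+\langle\alpha_k\rangle-o(1), \tag{7}$$

$$v_2(y+h)\le q(y)+\langle\beta_k\rangle+o(1). \tag{8}$$

*Proof.* Let $G_k=|(n_k,n_{k+1}]\setminus D_y|$, so that $\langle G_k\rangle=q(y)+o(1)$. By (4), (6) and Lemma 3,

$$2v_1(y)\ge q(y)+\big\langle G_k+(\Lambda_y(n_k,X_k)-y)^+\big\rangle-o(1).$$

Put $m=n_{k+1}-n_k$, which lies in $(R_k,Y_k]$ by (2). The last $\min(Y_k-m,y)$ time units of $(n_{k+1},n_k+Y_k]$ lie in $D_y$. Hence

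$$G_k+\Lambda_y(n_k,X_k)\ge m+\min(Y_k-m,y)\ge\min(X_k,R_k+y).$$

Subtracting $y$ and using $G_k\ge0$ proves (7).

For (8), instants outside $D_y$ contribute at most $q(y)+o(1)$. Consider $t\in(a_k,a_{k+1}]\cap D_y$ with $V_2(t)>y+h$. The first arrival at or after $t$ is no earlier than $n_k$. Together with (3), this gives

$$\max(a_k,\,n_k-y)\le t<s_{k+1}-y-h .$$

This interval is empty unless $R_k>h$, in which case $s_{k+1}=a_k+W_k+X_k$. Its length is therefore $\beta_k$. ∎

The inequality $\beta_k\le\alpha_k$ can fail when $W_k$ is large. The next proof shows that these failures are compensated once we average over the independent service time in Lemma 1.

**Theorem 2.** *For every $d\ge0$,*

$$\mathbb P(\Delta_2>3d/2)\le2\,\mathbb P(\Delta_1>d).$$

*Proof.* The case $d=0$ is trivial, so let $h=d/2>0$. Define

$$b(x)=\min\{(x-h)^+,h\},\qquad \kappa=\langle\mathbf 1\{W_k>h\}\rangle .$$

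We claim that, for every $x>0$,

$$v_2(3h-x)-2v_1(2h-x)\le\kappa\big(\mathbb E[b(X)]-b(x)\big)+o(1). \tag{9}$$

Averaging (9) over $x=X$ and applying Lemma 1 proves the theorem.

Let $y=2h-x$. If $y>0$, Lemma 6 bounds the left side of (9) by $\langle\beta_k-\alpha_k\rangle+o(1)$. Also, since $X_k\ge R_k$,

$$\beta_k-\alpha_k\le(R_k-h)^+-(R_k-y)^+. \tag{10}$$

**Case 1:** $x\le h$. Here $h\le y<2h$ and $b(x)=0$. If $W_k\le h$, then $\beta_k\le\alpha_k$ by definition. If $W_k>h$, then (10) gives
$$\beta_k-\alpha_k\le\min\{(R_k-h)^+,\,y-h\}\le b(X_k).$$
Since $X_k$ is independent of $(s_k,W_k)$, we obtain $\langle\beta_k-\alpha_k\rangle\le\kappa\,\mathbb E[b(X)]$.

**Case 2:** $h<x<2h$. Here $0<y<h$ and $b(x)=h-y$. By (10) and (2),
$$\beta_k-\alpha_k\le-b(x)\mathbf 1\{R_k>h\}\le-b(x)\mathbf 1\{W_{k+1}>h\}.$$
Since $W_1=0$, summing over $k\le K$ gives $\langle\beta_k-\alpha_k\rangle\le-\kappa\,b(x)$.

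**Case 3:** $x\ge2h$. Here $v_1(y)=1$, so the left side of (9) is at most $-1$. The intervals $[a_k,s_k]$, $k\le K$, are disjoint subsets of $[0,T]$. Hence $\kappa\,b(x)=\kappa h\le\langle W_k\rangle\le1$.

This proves (9) in all cases. ∎

### B. Bound for Convex Penalties

Integrating Theorem 2 gives only $\mathbb E[\Delta_2]\le3\mathbb E[\Delta_1]$. The following estimate leads to the sharp factor.

**Lemma 7.** *For $y>0$,*

$$v_2(y)\le\mathbb E[q(y-X)]+2\nu_1\,\mathbb E\big[|D_y\cap(0,X-y)|\big]+o(1).$$

*Proof.* Instants outside $D_y$ contribute $q(y)+o(1)$. We split the lost instants into two groups.

For $t\in(a_k,n_k]$, we have $V_2(t)=A(t)+R_k\le A(t)+X_k$. The events $\{t\in(a_k,n_k]\}$ are disjoint in $k$, and $X_k$ is independent of $(a_k,n_k,A(t))$. So the probability that $t$ is lost and lies in one of these intervals is at most $\mathbb P(A(t)\le y<A(t)+X)$. The time average of this bound tends to $\mathbb E[q(y-X)]-q(y)$.

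A lost instant in $(n_k,a_{k+1}]$ belongs to $D_y\cap(n_k,n_k+X_k-y)$, by (3). The restart property at $n_k$ and Lemma 3 bound the contribution of these instants by the second term. ∎

**Theorem 3.** *For every nondecreasing convex $\varphi:[0,\infty)\to\mathbb R$,*

$$\mathbb E[\varphi(\Delta_2)]\le\mathbb E[\varphi(2\Delta_1)].$$

*Proof.* Since $X\le Y$, Lemma 7, (4) and (5) give

$$v_2(y)\le\mathbb E[q(y-X)]+2\big(v_1(y)-q(y)\big)+o(1).$$

This also holds for $y\le0$. Let $Z_e$ have tail function $q$, let $X'$ be another copy of $X$, and take $Z_e,X,X'$ independent. Put $\Delta_0=Z_e+X$ and $r(t)=\mathbb P(\Delta_1>t)-\mathbb P(\Delta_0>t)$, which is nonnegative by (4). Lemma 1 gives

$$\mathbb P(\Delta_2>t)\le\mathbb P(\Delta_0+X'>t)+2r(t).$$

By convexity and monotonicity, $\mathbb E[\varphi(\Delta_0+X')]\le\mathbb E[\varphi(Z_e+2X)]\le\mathbb E[\varphi(2\Delta_0)]$. Since $0\le\varphi'(t)\le\varphi'(2t)$, we conclude that

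$$\mathbb E[\varphi(\Delta_2)]\le\mathbb E[\varphi(2\Delta_0)]+\int_0^\infty2\varphi'(2t)\,r(t)\,dt=\mathbb E[\varphi(2\Delta_1)].\qquad∎$$

Let $d_i(\epsilon)=\inf\{d:\mathbb P(\Delta_i>d)\le\epsilon\}$ be the age limit that System $i$ can guarantee at level $\epsilon$. Theorems 1–3 immediately give the following.

**Corollary 1.** *For $0<\epsilon<1$ and $1\le p<\infty$,*

$$\tfrac12d_1(\epsilon)\le d_2(\epsilon)\le\tfrac32d_1(\epsilon/2),\qquad \tfrac12\|\Delta_1\|_p\le\|\Delta_2\|_p\le2\|\Delta_1\|_p .$$

***Remark 1:*** By Lemmas 1 and 2, the law of $\Delta_1$ depends only on the laws of $X$ and $Y$. Our results therefore give two-sided bounds for GI/GI/1/2* that need neither its departure rate nor its waiting-time or idle-time distribution.

## VI. Tightness of the Bounds

We use three examples. When gaps and service times are bounded, both ages are at most the largest gap plus twice the largest service time. Convergence in distribution then implies convergence of expectations.

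**Example 1 (the buffer halves the AoI).** Let $p\to0$, with

$$Z=\begin{cases}1&\text{w.p. }p^2,\\2p^4&\text{otherwise,}\end{cases}\qquad X=\begin{cases}1+p&\text{w.p. }p,\\p^4&\text{otherwise.}\end{cases}$$

Arrivals come in bursts separated by unit gaps. The duration $S$ of a burst has mean at most $2p^2$, and $q(y)\to(1-y)^+$.

If $X$ is short, then $Y$ is a single gap, with mean $O(p^2)$. If $X$ is long, then $Y\le2+p$. Moreover $Y\ge2$, unless the first two bursts together last at least $p$, which has probability at most $4p$. Thus

$$\mathbb E[Y]=2p+O(p^2),\qquad \mathbb E[(Y-y)^+]=p(2-y)^++O(p^2).$$

By Lemmas 1 and 2, $\Delta_1$ converges to the uniform law on $(0,2)$.

Now fix $0<y\le1$. The interval $(S,S+1-y)$ following the first burst is disjoint from $D_y$. So $|D_y\cap(0,X-y)|$ is at most $S+p$ for long $X$, and is zero for short $X$ once $p^4<y$. The second term in Lemma 7 is therefore $O(p)$. Together with $V_2\ge A$, this shows that $\Delta_2$ converges to the uniform law on $(0,1)$.

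**Example 2 (the buffer doubles the violation probability).** Let $Z\equiv1$. For an integer $m\to\infty$, let $X=m$ with probability $p=m^{-3/2}$, and $X=1+1/m$ otherwise. Then $Y\in\{2,m\}$, $\mathbb E[X]\to1$ and $\mathbb E[Y]\to2$. Lemmas 1 and 2 give

$$\mathbb P(\Delta_1>4)\le p+pm/2,\qquad \mathbb E[\Delta_1]\sim\sqrt m/4 .$$

System 2 never idles, and $V_2(t)$ is at least the residual service time for almost every $t$. Hence, for fixed $c>0$,

$$\mathbb P(\Delta_2>4c)\ge\frac{p(m-4c)}{\mathbb E[X]},\qquad \mathbb E[\Delta_2]\ge\frac{\mathbb E[X^2]}{2\mathbb E[X]}\sim\frac{\sqrt m}2 .$$

The buffer doubles the number of services, and with it the number of very long ones.

**Example 3 (the buffer raises the age limit by one half).** Let $X\equiv1$. Let $Z$ equal $1$ or a small irrational $\epsilon$, each with probability $1/2$. The initial run of short gaps has mean duration $\epsilon$, so

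$$\mathbb P(\Delta_1>2)=\mathbb E[Y-1]/\mathbb E[Y]\le\epsilon .$$

System 2 never idles, so $s_k=k-1$. By the renewal theorem, $W_k$ converges in law to the distribution with tail $q(w)\ge(1-w)/(1+\epsilon)$. For $t\in(a_k,s_k)$, we have $V_2(t)=s_k+1-t$. Hence $v_2(y)\ge\langle(W_k+1-y)^+\rangle$ for $y\ge1$. For $1\le c<3/2$, it follows that

$$\mathbb P(\Delta_2>2c)\ge\int_{2c-2}^1q(w)\,dw\ge\frac{(3-2c)^2}{2(1+\epsilon)} .$$

**Theorem 4.** *Let $c,C>0$, and let the laws of $Z$ and $X$ range over those allowed in Section II.*

1. *The inequality $\mathbb P(\Delta_1>cd)\le C\,\mathbb P(\Delta_2>d)$ holds for all laws and all $d\ge0$ if and only if $c\ge2$ and $C\ge1$.*
2. *The inequality $\mathbb P(\Delta_2>cd)\le C\,\mathbb P(\Delta_1>d)$ holds for all laws and all $d\ge0$ if and only if $c\ge3/2$ and $C\ge2$.*
3. *Over laws with finite expected AoI, $\mathbb E[\Delta_2]/\mathbb E[\Delta_1]$ has infimum $1/2$ and supremum $2$.*

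*Proof.* The bounds are Theorems 1 and 2 and Corollary 1. In part 1, taking $d=0$ forces $C\ge1$, and Example 1 with $d=1$ forces $c\ge2$. In part 2, Example 2 with $d=4$ forces $C\ge2$, and Example 3 with $d=2$ forces $c\ge3/2$. Part 3 follows from Examples 1 and 2. ∎

## VII. Equally Spaced and Correlated Arrivals

Example 2 has equally spaced arrivals, whereas Example 1 relies on bursts. With equal spacing, the buffer can still double the expected AoI, but its possible benefit is much smaller.

**Theorem 5.** *For the D/GI/1/1 and D/GI/1/2\* systems,*

$$\mathbb E[\Delta_1]\le(7-4\sqrt2)\,\mathbb E[\Delta_2],$$

*and the constant $7-4\sqrt2\approx1.343$ is the best possible.*

*Proof.* See Appendix A. ∎

In the other direction, Theorem 1 fails without the renewal assumption.

**Theorem 6.** *Let the arrival instants be any strictly increasing sequence that starts at $0$, tends to infinity, and is independent of the service times. Let the service times be i.i.d. and positive with finite mean. Then, for all $d\ge0$,*

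$$\mathbb P(\Delta_1>2d)\le2\,\mathbb P(\Delta_2>d),\qquad \mathbb E[\Delta_1]\le4\,\mathbb E[\Delta_2].$$

*The multipliers $2$ and $4$ are the best possible, even for deterministic arrival patterns that repeat periodically.*

*Proof.* See Appendix B. ∎

## VIII. Conclusion and Future Work

For renewal arrivals and i.i.d. service times, we have determined the worst-case effect of a one-packet replacement buffer on the AoI of a non-preemptive server. Any violation guarantee achieved with the buffer is achieved without it at twice the age limit. Any guarantee achieved without the buffer is achieved with it at $3/2$ times the age limit and twice the probability. The expected ages differ by at most a factor $2$, and all these constants are sharp.

For correlated arrivals, we have found the largest gain in expected AoI but not the largest loss. In particular, we do not know whether $\mathbb E[\Delta_2]\le2\mathbb E[\Delta_1]$ remains true in that setting.

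## Appendix

### A. Proof of Theorem 5

Scale time so that $Z\equiv1$. Then $Y=\lceil X\rceil$, and $q$ is the tail of the uniform law on $(0,1)$. By Corollary 1, we may assume that both expectations are finite.

The gap ending at an arrival $m$ contributes $q(y-V_2(m))$ to the measure of $\{V_2>y\}$. Since $O_k\le1$, for each integer $1\le j<X_k$ the arrival $n_k+j-1$ occurs during service $k$ and has $V_2\ge X_k-j$. Lemma 3 therefore gives

$$v_2(y)\ge q(y)+\nu_1\,\mathbb E\Big[\sum_{1\le j<X}\big(q(y-X+j)-q(y)\big)\Big]-o(1).$$

Integrate the limiting bound over $y>0$, and use Lemma 1 and $X>Y-1$:

$$\mathbb E[\Delta_2]\ge\mathbb E[X]+\frac12+\frac{\mathbb E[(Y-1)(Y-2)]}{2\mathbb E[Y]}=\mathbb E[\Delta_1]-1+\frac1{\mathbb E[Y]} .$$

Put $p=\mathbb E[Y]-1\le\mathbb E[X]$. Then $\mathbb E[\Delta_2]\ge p+1/2$, and so

$$\frac{\mathbb E[\Delta_1]}{\mathbb E[\Delta_2]}\le1+\frac{p}{(1+p)(p+1/2)}\le7-4\sqrt2 .$$

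The last inequality is an equality at $p=1/\sqrt2$.

For tightness, let $X=1+\epsilon$ with probability $p=1/\sqrt2$, and $X=\epsilon$ otherwise. As $\epsilon\to0$, we have $\mathbb E[\Delta_1]\to p+\frac12+\frac p{1+p}$.

In System 2, $R_k=(X_k+W_k-1)^+$. This is at most $W_k+\epsilon$ for a long service and at most $\epsilon$ for a short one. Since $W_k\le R_{k-1}$, induction gives $\mathbb E[R_k]\le\epsilon/(1-p)$. As $K\le T+1$, (8) yields

$$v_2(y+h)\le q(y)+\frac{\epsilon}{1-p}+o(1)\qquad\text{for all }y,h>0 .$$

Since $V_2\ge A$ and the ages are bounded, $\mathbb E[\Delta_2]\to p+\frac12$. ∎

### B. Proof of Theorem 6

*Upper bounds.* Lemma 1 and the estimate $\mathbb E[K]=O(T)$ did not use the renewal assumption. Run both systems with the same arrivals and the same $X_k$, as in [10], and let $s'_k$ be the service starts of System 1. If $s'_k\ge s_k$, then $s'_{k+1}$ is an arrival at or after $s_k+X_k$, so $s'_{k+1}\ge s_{k+1}$ by (1). Hence System 1 starts at most $K$ services by time $T$.

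Suppose that $V_1(t)>2y$ and $A(t+y)\le y$. Then an arrival in $[t+y,t+2y]$ is blocked by a service that began before $t$. So $t\in(s'_k,s'_k+X_k-y)$ for some $k$. Using $A\le V_2$ for the instants with $A(t+y)>y$, we obtain

$$v_1(2y)\le v_2(y)+y/T+\nu_2\,\mathbb E[(X-y)^+].$$

Also, $V_2>y$ on each interval $(s_k,s_k+X_k-y)$. Thus, for every $c>0$,

$$v_2(y)\ge\nu_2\,\mathbb E[(\min(X,c)-y)^+]-c/T .$$

Since $\nu_2$ stays bounded, letting $T\to\infty$ and then $c\to\infty$ gives $v_1(2y)\le2v_2(y)+o(1)$. The first inequality follows from Lemma 1, as in Theorem 1. The second follows by integrating over $d$.

*Tightness.* We drive the two systems into different phases of the same arrival pattern. Fix integers $m\ge4$ and $N$, and a small $p>0$. Put $\delta=1/m$ and $\epsilon=p/(6N)$. Let $X=1$ with probability $p$, and $X=\epsilon$ otherwise. We take limits in the order $p\to0$, $N\to\infty$, $\delta\to0$.

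The arrivals repeat a frame consisting of three parts.

1. Pairs of packets arrive at $3\epsilon i$ and $3\epsilon i+\epsilon/2$, for integers $i$ with $0\le3\epsilon i\le N+3/8$.
2. From time $N+1$ there are $N^2$ rounds, each of length $2-2\delta$. Relative to its start, a round has a first burst on $[0,\delta/2]$, single arrivals at $\delta,2\delta,\dots,1-2\delta$, and a second burst on $[1-\delta,1-\delta/2]$. Arrivals within a burst are $2\epsilon$ apart.
3. Two time units without arrivals follow, which empties both systems.

In part 1, between long services, System 1 serves one packet per pair and System 2 serves two. The only exceptions are a bounded number of packets after each long service. As $p\to0$, the intervals between long services therefore become independent exponentials, with mean $1/(2N)$ in System 1 and $1/(4N)$ in System 2.

By the law of large numbers, up to errors vanishing in probability, the $N$th long service of System 1 occupies $[N-\frac12,N+\frac12]$. Likewise, the $(N+1)$th long service of System 2 occupies $[N+\frac14,N+\frac54]$. With probability tending to one, System 1 is thus idle when the first round begins, while System 2 is busy throughout its first burst and finishes before its second.

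If a system is idle at the start of a burst, it begins a long service within $\delta/4$ time units, except with probability at most $e^{-3N\delta/4}$. At most $m$ other packets are served per round. Since $N^2e^{-3N\delta/4}\to0$ and $N^2mp\to0$, the following description holds in all rounds with probability tending to one.

- System 1 begins a long service in $[0,\delta/4]$. It misses the second burst, and then idles until the next round. Its AoI at relative time $t$ is at least $t-\delta/4$.
- System 2 begins a long service in $[1-\delta,1-3\delta/4]$. This ends at a relative time in $[\delta,5\delta/4]$ of the next round, after the first burst. The system then delivers the stored packet and the remaining single arrivals with short services. In every round after the first, its AoI at relative time $t\ge3\delta$ is at most $(t-1)^++O(\delta)$.

Both ages are bounded by $5$. Hence the exceptional events, the first round, and parts 1 and 3 contribute nothing in the limit. For $0<d<1$, the limiting values satisfy

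$$\mathbb P(\Delta_1>2d)\ge1-d,\qquad \mathbb P(\Delta_2>d)\le\frac{1-d}2,\qquad \mathbb E[\Delta_1]\ge1,\qquad \mathbb E[\Delta_2]\le\frac14 .$$

So neither multiplier can be reduced. ∎
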